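# Scalable second-order consensus of hierarchical groups with few absolute velocity agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical group consists of double-integrator agents on a directed acyclic graph with additional reverse edges. Fixed gains are known to preserve consensus at every group size if all agents use the absolute velocity protocol, and to fail on some hierarchies if all use the relative velocity protocol. We determine which agents need the absolute protocol. Call these agents anchors. Assume that there is at least one, that the hierarchical weights are bounded below, and that the total weights at each agent are bounded above. Then fixed gains give consensus for all sizes and all admissible reverse edges if and only if every agent is within a bounded number of hierarchical edges of an anchor. In that case the transients can also be bounded independently of the size. The required gain ratio lies between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, where the index $\varepsilon$ is computed in one pass through the hierarchy, and both exponents are optimal. On long paths with unit weights, we find the optimal mean spacing of the anchors up to an additive error of two.

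## 1. Introduction

Many animal groups are organized by rank, and information travels both down and up the ranking. A convenient model is a directed acyclic graph (DAG), along which superiors lead, together with *reverse edges*, along which subordinates report back [1, 2]. The members of such a group need not have the same information. A minority may know how the group should move, while the others only watch their neighbors [3]. Vehicle formations are similar, since only some vehicles may measure their velocity in a common frame.

For double integrators, these two kinds of information correspond to the absolute velocity protocol [4] and the relative velocity protocol [5]. Reverse edges can create complex Laplacian eigenvalues and thereby destroy consensus [6, 7]. Wang, Liu, Xiao, Xi and Zheng [1] asked whether gains chosen once can survive both the growth of the group and the appearance of reverse edges. For bounded degrees and weights, they proved that the absolute protocol has this property, whereas the relative protocol loses it on directed paths. They also conjectured a connection between scalability and the height of the hierarchy. Tegling, Bamieh and Sandberg [8] established related failures of relative feedback and discussed absolute feedback as a remedy. Serial consensus [9] offers another remedy by changing the protocol of every agent.

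These results leave open how many agents must use the absolute protocol, and which ones. We call such agents *anchors*. The question differs from pinning control [10], where selected agents see both the position and the velocity of a leader. An anchor has no position reference, and the position and damping matrices of a mixed group do not commute in general. The usual criteria in terms of Laplacian eigenvalues therefore do not apply. The closest results that we know concern mixed traffic on a single ring, where stability depends on the proportion of stabilizing vehicles [11, 12]. In a hierarchy, however, reverse edges can create cycles anywhere.

We answer the question for groups with at least one anchor, under the weight bounds of Assumption 1. The contributions are as follows.

- We prove that completely scalable consensus holds if and only if the distance to the nearest anchor, measured along hierarchical edges, is bounded. The same condition permits size-independent transients in the maximum norm. For anchored groups, it is thus this distance, and not the height, that decides scalability.
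- For every hierarchy and every anchor set containing the root, we bound the required gain ratio from both sides by powers of one explicit index. Both exponents are optimal. The sufficient condition extends to general directed graphs, where its constant is exact in the range stated in Theorem 5.
- We show that any fixed positive fraction of suitably placed anchors suffices on every hierarchy, with gains depending on that fraction. On unit-weight paths, we determine the optimal spacing for a given gain ratio up to an additive error of two.

Section 2 contains the graph-theoretic preliminaries, and Section 3 states the problem. The results are proved in Section 4, and Section 5 concludes the article.

**Notations.** The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The indicator vector of a set $I$ is $\mathbf 1_I$, the all-one vector is $\mathbf 1$, and $x_S$ is the restriction of $x$ to $S$. The imaginary unit is $\mathbf j$. Positive constants $c,C$ may change from line to line.

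## 2. Preliminaries

In a weighted directed graph on $\{1,\dots,n\}$, a weight $a_{ij}>0$ means that $i$ listens to $j$. The Laplacian acts by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and the degree of $i$ is $\sum_ja_{ij}$.

A *hierarchy* $\mathcal G$ is such a graph in which $a_{ij}>0$ only for $j<i$, and every $i\ge2$ listens to at least one agent. The agents to which $i$ listens are its *superiors*, and agent 1 is the *root*. We write $\mathcal L$ and $d_i$ for the Laplacian and degrees of $\mathcal G$. A *reverse edge* makes an agent $i$ listen to some $j>i$. A hierarchy with added reverse edges is a *mixed graph*, whose Laplacian is denoted by $\bar{\mathcal L}$.

**Assumption 1.** There are positive constants $\underline a,\bar d,w$, independent of $n$, such that every hierarchical edge has weight at least $\underline a$ and $d_i\le\bar d$ for all $i$. A mixed graph is *admissible* if the reverse edges to which any one agent listens have total weight at most $w$. We put $\mu=\bar d+w$ and $\vartheta=\underline a/\mu$.

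**Remark 1.** The upper bounds follow from Assumption 1 of [1]. The lower bound $\underline a$ is additional and concerns only the hierarchy. Reverse edges may have any span and arbitrarily small weights.

**Definition 1.** Let $S$ be a nonempty set of agents. Its *radius* $r(\mathcal G,S)$ is the least $r$ such that every agent reaches $S$ by at most $r$ moves to a superior. The radius is infinite if $1\notin S$. For $1\in S$, define recursively
$$
h_i=1\quad(i\in S),\qquad h_i=\frac{\sum_{j<i}a_{ij}h_j}{d_i+w}\quad(i\notin S). \tag{1}
$$
The *anchoring index* is $\varepsilon(\mathcal G,S)=\min_ih_i$.

Consider the continuous-time walk $Y_t$ that jumps from $i$ to a superior $j$ at rate $a_{ij}$. Let $T$ be an independent exponential time of rate $w$. Then $h_i$ is the probability that the walk started at $i$ reaches $S$ before $T$. Iterating (1) gives
$$
\vartheta^{\,r}\le\varepsilon\le(\bar d/\mu)^r. \tag{2}
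$$

**Definition 2.** Let $\bar{\mathcal L}$ be the Laplacian of any directed graph. An *$H$-barrier* for $S$ is a vector $\psi$ such that $0\le\psi_i\le H$ for all $i$, $\psi_S=0$, and $(\bar{\mathcal L}\psi)_i\ge1$ for $i\notin S$.

Such a barrier exists exactly when the walk generated by $-\bar{\mathcal L}$ reaches $S$ in mean time at most $H$ from every vertex.

**Lemma 1.** If $1\in S$, every admissible mixed graph has an $H$-barrier for $S$ with $H=(\varepsilon^{-1}-1)/w$.

**Proof.** Take $\psi_i=(1-h_i)/(w\varepsilon)$. For $i\notin S$, equation (1) gives $(\mathcal L\psi)_i=h_i/\varepsilon$. The reverse edges contribute at least $-w(H-\psi_i)=1-h_i/\varepsilon$ to $(\bar{\mathcal L}\psi)_i$. ∎

**Lemma 2.** Suppose that $S$ has an $H$-barrier. Let $\operatorname{Re}p\ge-\theta$, where $\theta\ge0$ and $H\theta<1$. If $(\bar{\mathcal L}x)_i+px_i=f_i$ for all $i\notin S$, then
$$
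\|x\|\le\frac{\|x_S\|+H\|f\|}{1-H\theta}.
$$

**Proof.** Let $|x|$ be the vector of moduli. The triangle inequality gives $(\bar{\mathcal L}|x|)_i\le\theta|x_i|+|f_i|$ outside $S$. For any $M>\theta\|x\|+\|f\|$, the vector $|x|-M\psi$ therefore has negative Laplacian outside $S$, so its maximum is attained in $S$. Hence $\|x\|\le\|x_S\|+H(\theta\|x\|+\|f\|)$. ∎

## 3. Problem statement

The agents obey $\dot x_i=v_i$ and $\dot v_i=u_i$ on a time-invariant mixed graph. Those in a nonempty anchor set $S$ use the absolute velocity protocol, and the others use the relative velocity protocol:
$$
u_i=\begin{cases}-\alpha(\bar{\mathcal L}x)_i-\beta v_i,&i\in S,\\ -\alpha(\bar{\mathcal L}x)_i-\beta(\bar{\mathcal L}v)_i,&i\notin S.\end{cases} \tag{3}
$$
Here $\alpha,\beta>0$, and $\gamma=\beta^2/\alpha$ is the *gain ratio*. Consensus means that $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$ and all initial states.

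The next definition extends that of [1] to mixed groups.

**Definition 3.** A family $\{(\mathcal G_n,S_n)\}$ is *completely scalable* if some fixed $\alpha,\beta$ give consensus on every admissible mixed graph of every $\mathcal G_n$.

Rescaling time, we assume in all proofs that $\alpha=1$ and $\beta=\sqrt\gamma$. Put
$$
p_a(s)=s^2+\beta s,\qquad p_r(s)=\frac{s^2}{\beta s+1}.
$$
Let $p_i=p_a$ for $i\in S$ and $p_i=p_r$ otherwise. A number $s$ with $\operatorname{Re}s\ge0$ is a closed-loop eigenvalue exactly when
$$
\big(\bar{\mathcal L}+\operatorname{diag}(p_i(s))\big)x=0 \tag{4}
$$
has a solution $x\ne0$. We call such an $s$ a *mode*.

**Lemma 3.** Suppose that the graph has a spanning tree and $S$ has a barrier. Then zero is a simple closed-loop eigenvalue, and (3) reaches consensus if and only if there is no nonzero mode.

**Proof.** The closed-loop kernel is spanned by $(x,v)=(\mathbf 1,0)$. A generalized eigenvector would require $\bar{\mathcal L}x=-\beta\mathbf 1_S$. The probability vector $\pi$ with $\pi^\top\bar{\mathcal L}=0$ would then vanish on $S$, giving the contradiction $0=\pi^\top\bar{\mathcal L}\psi\ge1$. Thus zero is simple, and consensus holds when there is no other mode. Conversely, for a nonzero mode, the vector $x$ in (4) is not constant, so $xe^{st}$ violates consensus. ∎

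**Remark 2.** The common limiting velocity is zero. Replacing $v_i$ by $v_i-v_0$ in the first line of (3) gives the limiting velocity $v_0$. Only the anchors need to know $v_0$, and all results carry over in the moving frame.

## 4. Main results

We first give a sufficient condition on general directed graphs. We then prove a converse on hierarchies, count the anchors that are needed, and establish the optimality of the bounds. Define
$$
\Gamma(\mu,H)=2\max\{H,\ \mu+\mu^2H\}.
$$

**Theorem 1.** Consider (3) on a directed graph with a spanning tree, degrees at most $\mu$, and an $H$-barrier for $S$. If $\gamma\ge\Gamma(\mu,H)$, consensus is reached. If $\gamma>\Gamma(\mu,H)$, then also
$$
\sup_{t\ge0}\big(\|x(t)\|+\|v(t)\|\big)\le C\big(\|x(0)\|+\|v(0)\|\big), \tag{5}
$$
where $C$ depends only on $\alpha,\beta,\mu,H$.

When every agent is an anchor, $H=0$ and $\Gamma=2\mu$, which is the gain level found in [1]. The first part of the proof is a small-gain argument; see [13] for scalable frequency-domain conditions. The second part uses a contour shift of the kind familiar from maximum-norm estimates for difference schemes [14].

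**Proof.** *Consensus.* Set
$$
\theta(s)=\max\{0,-\operatorname{Re}p_r(s)\},\qquad \varrho(s)=\frac{\mu}{|\mu+p_a(s)|\,(1-H\theta(s))}.
$$
Since $p_r=s/\beta-1/\gamma+1/(\gamma(\beta s+1))$, we have $H\theta\le H/\gamma\le1/2$ for $\operatorname{Re}s\ge0$.

Let $x\neq0$ solve (4). Lemma 2 gives $\|x\|\le\|x_S\|/(1-H\theta)$, so $x_S\ne0$. The rows of (4) in $S$ read
$$
(\mu+p_a)x_S=\big((\mu I-\bar{\mathcal L})x\big)_S,
$$
and $\|\mu I-\bar{\mathcal L}\|=\mu$. Thus every mode satisfies $\varrho(s)\ge1$.

For real $\omega\ne0$, the inequalities $\gamma\ge2H$ and $\gamma-2\mu\ge2\mu^2H$ give
$$
\begin{aligned}
\varrho(\mathbf j\omega)^{-2}&=\Big(1-\frac{H\omega^2}{1+\gamma\omega^2}\Big)^2\Big(1+\frac{(\gamma-2\mu)\omega^2+\omega^4}{\mu^2}\Big)\\
&>\Big(\frac{1+H\omega^2}{1+2H\omega^2}\Big)^2(1+2H\omega^2)\ge1 .
\end{aligned}
$$
The function $\log\varrho$ is subharmonic in the right half-plane, because $\theta$ is subharmonic and $-\log(1-H\theta)$ is convex and nondecreasing in $\theta$. Moreover, $\varrho(0)=1$ and $\varrho\to0$ at infinity. By the maximum principle, $\varrho(s)<1$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$. Lemma 3 now gives consensus.

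*Transients.* Let $\gamma>\Gamma(\mu,H)$ and write $s=\sigma+\mathbf j\omega$. Near the origin, Taylor expansion gives
$$
\log\varrho(s)\le-\frac\beta\mu\sigma+C\sigma^2-\Big(\frac{\gamma}{2\mu^2}-\frac1\mu-H\Big)\omega^2+C|s|^3 .
$$
The coefficient in parentheses is positive. Away from the origin, $\varrho$ is bounded away from 1 on the imaginary axis. Hence there is $\sigma_0>0$ such that
$$
\varrho(s)\le\exp\big(-\beta\sigma/\mu+C\sigma^2-c\min\{\omega^2,1\}\big),\qquad|\sigma|\le\sigma_0. \tag{6}
$$
We take $\sigma_0<\min\{1,1/\beta\}$ so small that $H\theta\le2/3$ and $|\mu+p_a|\ge c(1+|s|)^2$ for $\operatorname{Re}s\ge-\sigma_0$.

Put $N=\|x(0)\|+\|v(0)\|$ and
$$
y(t)=x(t)-\big[x(0)+(x(0)+v(0))t\big]e^{-t}.
$$
Then $y(0)=\dot y(0)=0$, and the Laplace transform satisfies $(\bar{\mathcal L}+\operatorname{diag}(p_i))\hat y=\phi$. The forcing $\phi$ is analytic for $\operatorname{Re}s\ge-\sigma_0$. There it obeys $|\phi_i|\le CN$ in $S$ and $|\phi_i|\le CN(1+|s|)^{-2}$ outside $S$.

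By Lemma 2, the rows outside $S$ can be solved uniquely, and analytically in $s$, as
$$
\hat y=\hat y^0+E\hat y_S,\qquad \|\hat y^0\|\le\frac{CN}{(1+|s|)^2},\qquad\|E\|\le\frac1{1-H\theta}.
$$
The rows in $S$ then become $\hat y_S=K\hat y_S+e$, where $\|K\|\le\varrho$ and $\|e\|\le CN(1+|s|)^{-2}$. Therefore
$$
\hat y=\hat y^0+\sum_{m\ge0}EK^me
$$
on any line $\operatorname{Re}s=\sigma>0$, and the series may be inverted term by term.

The inverse transforms of $\hat y^0$ and $Ee$ are bounded by $CN$. For $m\ge1$, move the contour to $\operatorname{Re}s=\pm\sigma_0/\sqrt m$, with the sign opposite to that of $t-\beta m/\mu$. By (6), the $m$th inverse transform has norm at most
$$
\frac{CN}{\sqrt m}\exp\Big(-\frac{\sigma_0|t-\beta m/\mu|}{\sqrt m}\Big).
$$
The terms with $\beta m/\mu\notin[t/2,2t]$ are at most $CNe^{-c\sqrt m}$. The others are at most $CNt^{-1/2}e^{-c|t-\beta m/\mu|/\sqrt t}$, and they occur only for $t\ge\beta/(2\mu)$. Both sums are bounded uniformly in $t$, so $\sup_t\|x\|\le CN$.

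Finally, $\sup_t\|v\|$ is finite by the first part. For every $\tau>0$, Taylor's formula gives
$$
\sup_t\|v\|\le\frac2\tau\sup_t\|x\|+\frac\tau2\sup_t\|\dot v\|.
$$
Since $\|\dot v\|\le C(\|x\|+\|v\|)$, a small fixed $\tau$ yields (5). ∎

The converse must work on an arbitrary hierarchy, whose edges and weights cannot be chosen. We use reverse edges to bind the agents into three almost rigid clusters. Two clusters are almost unaffected by the anchors and behave as undamped masses. Coupling them cyclically with the third causes instability, whatever the damping of the third. For a related use of three wells to produce nonreal slow eigenvalues of a diffusion, see [15].

**Theorem 2.** Let $\mathcal G$ satisfy Assumption 1, let $1\in S$, and let $\varepsilon=\varepsilon(\mathcal G,S)$.

1. If $\gamma\ge\Gamma\big(\mu,(\varepsilon^{-1}-1)/w\big)$, then (3) reaches consensus on every admissible mixed graph.
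2. There is $c>0$, depending only on $\underline a,\bar d,w$, with the following property. If $1+\gamma\le c\,\varepsilon^{-1/2}$, then some admissible mixed graph has a mode with $\operatorname{Re}s>0$. In this graph, each agent listens along at most one reverse edge.

**Proof.** Part 1 follows from Lemma 1 and Theorem 1.

If part 2 fails, there is a sequence of counterexamples with $(1+\gamma)\sqrt\varepsilon\to0$. Along it, choose $q>0$ such that
$$
\sqrt\varepsilon=o(q),\qquad(1+\gamma)q\to0 .
$$
We construct an unstable mixed graph for all late terms of a subsequence, which is a contradiction.

*Step 1: choice of the clusters.* Let $F_i(k)=\mathbb P_i(Y_T\le k)$. The walk is nonincreasing, and it leaves any vertex other than the root before $T$ with probability at least $\vartheta$. Hence
$$
F_i(k-1)\ge\vartheta F_i(k),\qquad k\ge2. \tag{7}
$$
Choose $c_0$ with $h_{c_0}=\varepsilon$, and let $U=\{i:h_i>2\varepsilon/(\vartheta q)\}$. This set contains $S$ but not $c_0$. By the strong Markov property, the walk from $c_0$ visits $U$ before $T$ with probability at most $\vartheta q/2$.

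Let $k$ be the least vertex outside $U$ with $F_{c_0}(k)>q$. By (7), $F_{c_0}(k-1)>\vartheta q$. Thus, with probability greater than $\vartheta q/2$, the vertex $Y_T$ is less than $k$ and outside $U$. Let $c_1$ be the largest vertex that is less than $k$ and outside $U$. Then $c_1<c_0$, and the minimality of $k$ gives
$$
\vartheta q/2\le F_{c_0}(c_1)\le q,\qquad h_{c_1}\le\frac{2\varepsilon}{\vartheta q}=o(q).
$$

Let $c_2$ be the largest vertex such that
$$
\max\{F_{c_0}(c_2),F_{c_1}(c_2)\}\le\vartheta q/4.
$$
It exists because $F_i(1)\le h_i$, and it satisfies $c_2<c_1$. By (7), this maximum is at least $\vartheta^2q/4$. There are two cases.

- If $F_{c_1}(c_2)\ge2F_{c_0}(c_2)$, put $(A,B)=(0,1)$ and $k_{10}=0$.
- Otherwise, put $(A,B)=(1,0)$ and $k_{10}=1$, and modify $c_0$ as follows. Initially $F_{c_0}(c_2)\ge\vartheta^2q/8$. For $k<i$ we have $F_i(k)=\sum_ja_{ij}F_j(k)/(d_i+w)$. Replacing $c_0$ by a suitable superior therefore multiplies $F_{c_0}(c_2)$ by at least $1+w/\bar d$. It multiplies $F_{c_0}(c_1)$ and $h_{c_0}$ by at most $1/\vartheta$. After a bounded number of replacements, $F_{c_0}(c_2)\ge\vartheta q/2$. Throughout, $h_{c_0}=o(q)$ and $F_{c_0}(c_1)=O(q)<1$, so $c_0\notin S$ and $c_0>c_1$.

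Define the clusters $I_0=(c_1,c_0]$, $I_1=(c_2,c_1]$ and $I_2=[1,c_2]$, and set
$$
k_{01}=\mathbb P_{c_0}(Y_T\in I_1)/q,\qquad e_j=F_{c_j}(c_2)/q\quad(j=0,1).
$$
In both cases $k_{01},k_{10},e_0,e_1$ are bounded, and
$$
k_{AB}\ge\vartheta/4,\qquad e_B-e_A\ge\vartheta^2/8,\qquad h_{c_0},h_{c_1}=o(q). \tag{8}
$$

*Step 2: the reverse edges.* Let $T_S$ be the time that the walk spends in $S$ before $T$. Put
$$
\delta=\beta\sqrt{w/q}\;\mathbb E_{c_2}T_S,\qquad\eta=k_{AB}+k_{BA}+e_B-e_A .
$$
Let every $i\in I_k\setminus\{c_k\}$ listen to $c_k$ with weight $w$. Let $c_1$ listen to $c_0$ with weight $f_1$, and let $c_2$ listen to $c_A$ with weight $f_2$, where
$$
f_1=(d_{c_1}+w)qk_{10},\qquad f_2=(d_{c_2}+w)q(1+\delta)\eta .
$$
All these edges are reverse edges. Since $q\delta\le\sqrt{\gamma q/w}\to0$, both $f_1$ and $f_2$ tend to zero, so the mixed graph is admissible. Agents above $c_0$ in the numbering do not influence the others. It therefore suffices to find a mode of the subsystem on $[1,c_0]$.

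*Step 3: reduction to three equations.* Write $s=\sqrt{wq}\,z$. All estimates below are uniform for $z$ in compact subsets of the open right half-plane. We have
$$
p_r=wqz^2(1+o(1)),\qquad D:=p_a-p_r=\beta s(1+o(1)).
$$
In particular, $D\to0$ and eventually $\operatorname{Re}D\ge0$.

Let $R=(\mathcal L+wI+\operatorname{diag}(p_i))^{-1}$. For $y=(y_0,y_1,y_2)$, the vector
$$
x=R\Big(w\sum_ky_k\mathbf 1_{I_k}+f_1(y_0-y_1)\mathbf 1_{\{c_1\}}+f_2(y_A-y_2)\mathbf 1_{\{c_2\}}\Big)
$$
solves (4) provided that
$$
x_{c_j}=y_j,\qquad j=0,1,2. \tag{9}
$$
The Feynman–Kac formula gives
$$
w(R\phi)_i=\mathbb E_i[W\phi(Y_T)],\qquad W=e^{-p_rT-DT_S}.
$$
Put $M_{jk}=\mathbb E_{c_j}[W;\,Y_T\in I_k]$.

For any event $\Omega$, the Cauchy–Schwarz inequality gives $\mathbb E[|e^{-p_rT}-1|;\Omega]=O(q\,\mathbb P(\Omega)^{1/2})$. Also $|W|\le|e^{-p_rT}|$, and $W=e^{-p_rT}$ unless the walk meets $S$ before $T$. By (8), for $j=0,1$ and $k\ne j$,
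$$
\sum_lM_{jl}=1-qz^2+o(q),\qquad M_{jk}=\mathbb P_{c_j}(Y_T\in I_k)+o(q),\qquad R_{c_jc_k}=O(q).
$$

The walk from $c_2$ stays in $I_2$. Expand
$$
W-1=(e^{-p_rT}-1)+(e^{-DT_S}-1)+(e^{-p_rT}-1)(e^{-DT_S}-1).
$$
The product term has expectation $O(q|D|)=o(q)$. Moreover, $|e^{-DT_S}-1+DT_S|\le|D|^2T_S^2/2$, and the memoryless property gives $\mathbb E T_S^2\le(2/w)\mathbb ET_S$. Hence
$$
1-M_{22}=q(z^2+\delta z)+o\big(q(1+\delta)\big).
$$
Finally, triangularity gives $R_{c_jc_j}=(1+o(1))/(d_{c_j}+w)$.

Pass to a subsequence along which $(A,B)$ is fixed and $k_{01},e_0,e_1$ and $\kappa=\delta/(1+\delta)$ converge. Keep the same letters for the limits. Divide the first two equations of (9) by $q$ and the third by $q(1+\delta)$. They converge locally uniformly to
$$
\begin{aligned}
z^2y_A+k_{AB}(y_A-y_B)+e_A(y_A-y_2)&=0,\\
z^2y_B+k_{BA}(y_B-y_A)+e_B(y_B-y_2)&=0,\\
\big((1-\kappa)z^2+\kappa z\big)y_2+\eta(y_2-y_A)&=0 .
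\end{aligned}
$$

*Step 4: instability of the limit.* Put
$$
Z=z^2+k_{AB}+k_{BA}+e_B,\qquad\chi=k_{AB}(e_B-e_A)>0,
$$
and
$$
Q(z)=(z^2+k_{AB}+e_A)(z^2+k_{BA}+e_B)-k_{AB}k_{BA}=Z^2-\eta Z+\chi .
$$
The determinant of the limit system is $zP_\kappa(z)$, where
$$
P_\kappa(z)=\big((1-\kappa)z+\kappa\big)Q(z)+\eta zZ .
$$
For $\kappa=0$ we have $P_0=z(Z^2+\chi)$. This polynomial has a zero in the open right half-plane, because $Z=\pm\mathbf j\sqrt\chi$ makes $z^2$ nonreal.

For $0<\kappa\le1$, a zero on the imaginary axis would require both $Q=0$ and $zZ=0$. This is impossible, since $Q(0)\ge k_{AB}e_B>0$, and $Q=\chi$ when $Z=0$. The zeros in the closed right half-plane are bounded uniformly in $\kappa$, since $|(1-\kappa)z+\kappa|\ge1/2$ there for $|z|\ge1$. By continuity, $P_\kappa$ has a zero in the open right half-plane for every $\kappa\in[0,1]$.

By Hurwitz's theorem, the determinant of (9) eventually has such a zero as well. This gives a mode with $\operatorname{Re}s>0$, the desired contradiction. ∎

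The two theorems yield the characterization.

**Theorem 3.** Let the hierarchies $\mathcal G_n$ satisfy Assumption 1, and let the anchor sets $S_n$ be nonempty. The following are equivalent.

1. The family $\{(\mathcal G_n,S_n)\}$ is completely scalable.
2. Some fixed gains give both consensus and the bound (5), with one constant $C$, on all admissible mixed graphs.
3. $\sup_n r(\mathcal G_n,S_n)<\infty$.

**Proof.** Statement 3 implies statement 2 by (2), Lemma 1 and Theorem 1. Statement 2 clearly implies statement 1.

Assume statement 1. Suppose that $1\notin S_n$, add no reverse edges, and give the root a velocity $v_0\ne0$. The root keeps this velocity. Consensus would force an anchor $i$ to satisfy both $v_i\to v_0$ and $\dot v_i\to-\beta v_0$, which is impossible. Thus $1\in S_n$. By Theorem 2, the anchoring indices are bounded away from zero, and (2) then bounds the radii. ∎

**Remark 3.** By (2), the logarithm of the required gain ratio has the same order as the radius when the radius is large. A single agent far from all anchors therefore forces a large gain, however many anchors there are elsewhere. Theorem 3 also holds if each agent may listen along only one reverse edge, and it holds for every $w>0$, however small.

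We next count the anchors. The lower bound uses the following low-frequency test, whose idea is familiar from ring traffic [11, 12].

**Lemma 4.** Let $\Lambda_m(s)=b_1s+b_2s^2+\cdots$ be analytic and uniformly bounded on a fixed disc about zero. Suppose that $b_1$ and $b_2$, which may depend on $m$, are real and bounded below by a positive constant. Then $e^{m\Lambda_m(s)}=1$ has a solution with $\operatorname{Re}s>0$ for all large $m$.

**Proof.** By local inversion, $\Lambda_m(s)=2\pi\mathbf j/m$ has the solution
$$
s=\frac{2\pi\mathbf j}{b_1m}+\frac{4\pi^2b_2}{b_1^3m^2}+O(m^{-3}).\qquad∎
$$

For the remaining results, define
$$
\Phi(r)=\frac{(1+w)^r-1}{w},\qquad\ell=\log_{1+w}\Big(1+\frac{w\gamma}2\Big),
$$
so that $\gamma=2\Phi(\ell)$.

**Theorem 4.**

1. For every hierarchy and integer $k\ge1$, some set of at most $\lceil n/k\rceil$ anchors has radius at most $k-1$. If the hierarchy is a tree with unit weights and $k\le\ell-1$, this set gives consensus on every admissible mixed graph.
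2. Let $\mathcal G_n$ be the directed path with unit weights. If nonempty sets $S_n$ and a fixed ratio $\gamma$ give consensus on all admissible mixed graphs, then $\bar k=\limsup_n n/|S_n|$ satisfies
$$
\gamma\ge2+2\Phi(\bar k-1). \tag{10}
$$

In particular, for $\ell\ge2$, the optimal mean spacing of anchors on long unit-weight paths lies between $\ell-2$ and $\ell+1$.

**Proof.** For part 1, we use a standard domination argument on a spanning tree (cf. [16]). While the remaining tree has depth at least $k$, take a deepest vertex, make its $(k-1)$th ancestor an anchor, and remove the subtree of that ancestor. Each step removes at least $k$ vertices. At the end, make the root an anchor. This gives the claimed size and radius.

On a unit-weight tree we may take $\mu=1+w$, and then $\varepsilon\ge(1+w)^{1-k}$. Since
$$
\Gamma(\mu,\Phi(k-1))=2\mu\Phi(k)<2\Phi(k+1)\le\gamma,
$$
Theorem 2 gives consensus.

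For part 2, Theorem 3 shows that the root is an anchor and that the radii are bounded. Let $m=|S_n|$, and let $r_1,\dots,r_m\ge0$ be the lengths of the runs of other agents following the anchors. These lengths are bounded, so $m\to\infty$.

In each run, let every agent except the last listen to the last with weight $w$. Let the root listen to agent $n$ with weight $w$. Number an anchor and its run by $0,1,\dots,r$. Within the run, (4) reads $(1+w+p_r)x_i=x_{i-1}+wx_r$ for $1\le i\le r$. Solving gives $x_0=G_r(s)x_r$, where
$$
G_r(s)=1+p_r\frac{(1+w+p_r)^r-1}{w+p_r}=1+\Phi(r)s^2+O(s^3).
$$
A small $s$ in the right half-plane is therefore a mode if
$$
(1+p_a/w)(1+p_a)^{m-1}\prod_{j=1}^mG_{r_j}(s)=1 .
$$
Write the left side as $e^{m\Lambda_m(s)}$. Its coefficients satisfy $b_1=\beta+O(1/m)$ and, by convexity of $\Phi$,
$$
b_2=1-\frac\gamma2+\frac1m\sum_j\Phi(r_j)+O(1/m)\ge1-\frac\gamma2+\Phi\Big(\frac nm-1\Big)+O(1/m).
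$$
If (10) failed, Lemma 4 would give instability along a subsequence. Finally, (10) implies $\bar k<\ell+1$, while part 1 permits $k=\lfloor\ell\rfloor-1$. ∎

**Remark 4.** For fixed $w$, the least asymptotic fraction of anchors on unit-weight paths is asymptotic to $\ln(1+w)/\ln\gamma$ as $\gamma\to\infty$. By (2), Theorem 2 and part 1 of Theorem 4, a fraction $O(1/\ln\gamma)$ suffices on all large hierarchies satisfying Assumption 1.

It remains to show that the gain bounds are optimal.

**Theorem 5.**

1. If $\mu\ge1$ and $H\ge1/\mu$, then for every $\gamma<\Gamma(\mu,H)$, consensus fails on some graph satisfying the hypotheses of Theorem 1.
2. On the family of unit-weight paths with anchors $1,k+1,2k+1,\dots$, consensus on all admissible mixed graphs requires $\gamma\ge2+2(\varepsilon^{-1}-1)/w$, where $\varepsilon=(1+w)^{1-k}$.
3. On the unit-weight path with $S=\{1\}$, for which $\varepsilon=(1+w)^{1-n}$, consensus holds on all admissible mixed graphs whenever
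$$
\gamma>\gamma_0:=32(1+w)n^3\Phi(n/2)=O\big(\varepsilon^{-1/2}\ln^3(1/\varepsilon)\big).
$$

Consequently, neither exponent in Theorem 2 can be improved.

**Proof.** For part 1, take a directed ring of $2m$ agents, which is a path with one reverse edge. Let the odd agents be anchors listening with weight $\mu$, and let the even agents listen with weight $1/H\le\mu$. The vector equal to $H$ on the even agents and zero elsewhere is an $H$-barrier. The modes solve $[(1+p_a/\mu)(1+Hp_r)]^m=1$. Since $\Gamma(\mu,H)=2\mu+2\mu^2H$, Lemma 4 applies with
$$
b_1=\beta/\mu,\qquad b_2=H+1/\mu-\gamma/(2\mu^2)>0.
$$

Part 2 is (10) with $\bar k=k$.

For part 3, put $\mu=1+w$, $H=\Phi(n/2)$ and $o=\lfloor n/2\rfloor+1$. By Lemma 1, the set $\{1,o\}$ has an $H$-barrier.

Suppose first that the mixed graph is strongly connected, and let $\pi>0$ be its stationary probability vector. Write
$$
\langle f,g\rangle=\sum_i\pi_i\overline{f_i}g_i,\qquad\mathcal E(f)=\operatorname{Re}\langle f,\bar{\mathcal L}f\rangle=\frac12\sum_{i,j}\pi_i\bar a_{ij}|f_i-f_j|^2,
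$$
where $\bar a_{ij}$ are the weights of the mixed graph. We need two estimates.

First, the flow $\pi_i\bar a_{ij}$ is a nonnegative combination of directed cycles of length at most $n$. On each cycle, a constant may be subtracted from $f$, so
$$
\Big|\sum f_i(g_i-g_j)\Big|\le\sum|f_i-f_j|\;\sum|g_i-g_j|.
$$
The Cauchy–Schwarz inequality gives the standard sector bound (cf. [17])
$$
|\langle f,\bar{\mathcal L}g\rangle|\le2n\sqrt{\mathcal E(f)\mathcal E(g)}\qquad\text{for real }f,g. \tag{11}
$$

Second, let $G$ be the inverse of $\bar{\mathcal L}$ with rows and columns $1,o$ deleted. It is a Green matrix, so $0\le G_{ij}\le G_{jj}\le H$. The same inequality for the time-reversed walk gives $\pi_iG_{ij}/\pi_j\le G_{ii}\le H$. Hence $\sqrt{\pi_i/\pi_j}\,G_{ij}\le H$, and $G$ has norm at most $nH$ for the above inner product. Therefore
$$
g_1=g_o=0\quad\Longrightarrow\quad\mathcal E(g)\le nH\sum_{i\ne1,o}\pi_i|(\bar{\mathcal L}g)_i|^2 . \tag{12}
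$$

Now let $\mathbf j\omega$, with $\omega>0$, be a mode with vector $x$. Put $\theta=\omega^2/(1+\gamma\omega^2)$, so that $p_r=-\theta+\mathbf j\beta\omega\theta$ and $|p_r|^2=\omega^2\theta$. If $\omega^2>2\mu$, both $|\mu+p_a|$ and $|\mu+p_r|$ exceed $\mu=\|\mu I-\bar{\mathcal L}\|$, contradicting (4). Thus $\omega^2\le2\mu$. Set
$$
X=\pi_1|x_1|^2+\theta\sum_{i\ne1}\pi_i|x_i|^2>0.
$$
Taking the inner product of (4) with $x$ gives
$$
|\operatorname{Im}\langle x,\bar{\mathcal L}x\rangle|=\beta\omega X,\qquad\mathcal E(x)\le2\mu X .
$$
Subtract $x_1\mathbf 1$ from $x$ and multiply by a scalar of modulus one that makes the entry at $o$ real. This leaves $\langle x,\bar{\mathcal L}x\rangle$ unchanged. Write the result as $f+\mathbf jg$ with $f,g$ real. Then $g_1=g_o=0$, and $|(\bar{\mathcal L}g)_i|\le|p_r||x_i|$ for $i\ne1$. By (12), $\mathcal E(g)\le nH\omega^2X$. By (11),
$$
\beta\omega X=|\langle f,\bar{\mathcal L}g\rangle-\langle g,\bar{\mathcal L}f\rangle|\le4n\sqrt{2\mu nH}\;\omega X .
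$$
This forces $\gamma\le\gamma_0$.

For $\gamma>\gamma_0$ there is thus no nonzero imaginary mode, and zero remains a simple eigenvalue. Theorem 1 gives consensus for very large $\gamma$. Continuity of the eigenvalues extends it to every $\gamma>\gamma_0$.

Finally, consider an arbitrary admissible mixed graph. It is a limit of strongly connected admissible ones, so it has no mode in the open right half-plane for any $\gamma>\gamma_0$. Its closed-loop spectrum splits over its strong components. The component of the root is a path with reverse edges and at most $n$ vertices. It is covered by the preceding argument, or is trivial if it has one vertex.

Each other component contributes polynomials $s^2+\lambda(\beta s+1)$ with $\operatorname{Re}\lambda>0$. Such a polynomial is Hurwitz exactly when
$$
\gamma>\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda}
$$
[6]. Substituting $s=\mathbf j\omega$ shows that an imaginary root occurs only at equality. For smaller $\gamma$, the polynomial therefore has a root in the open right half-plane. Its threshold must then be at most $\gamma_0$, which completes the proof. ∎

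## 5. Conclusion

We studied hierarchical groups in which a nonempty set of agents uses the absolute velocity protocol and the rest use the relative one. Under Assumption 1, such a family is completely scalable exactly when every agent is within a bounded hierarchical distance of an anchor. The same condition allows transients that are bounded independently of the group size. The required gain ratio lies between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, and both exponents are optimal. On unit-weight paths, the admissible spacing of anchors grows only logarithmically with the gain ratio.

The results concern reverse edges that are arbitrary but constant in time. Groups without any anchor and reverse edges that switch during the motion are not classified here.

## References

[1] J. Wang, J. Liu, F. Xiao, N. Xi, Y. Zheng, Scalable second-order consensus of hierarchical groups, arXiv:2404.00625 (2024).

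[2] H.-T. Zhang, Z. Chen, X. Mo, Effect of adding edges to consensus networks with directed acyclic graphs, IEEE Transactions on Automatic Control 62 (2017) 4891–4897.

[3] I. D. Couzin, J. Krause, N. R. Franks, S. A. Levin, Effective leadership and decision-making in animal groups on the move, Nature 433 (2005) 513–516.

[4] G. Xie, L. Wang, Consensus control for a class of networks of dynamic agents, International Journal of Robust and Nonlinear Control 17 (2007) 941–959.

[5] W. Ren, E. Atkins, Distributed multi-vehicle coordinated control via local information exchange, International Journal of Robust and Nonlinear Control 17 (2007) 1002–1033.

[6] W. Yu, G. Chen, M. Cao, Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems, Automatica 46 (2010) 1089–1095.

[7] A. K. Dubey, D. Mukherjee, K. Arya, Consensus of double integrators over a chain with reverse edges, IFAC-PapersOnLine 55 (13) (2022) 19–24.

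[8] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, Automatica 153 (2023) 111046.

[9] J. Hansson, E. Tegling, A closed-loop design for scalable high-order consensus, in: Proceedings of the 62nd IEEE Conference on Decision and Control, 2023.

[10] Q. Song, J. Cao, W. Yu, Second-order leader-following consensus of nonlinear multi-agent systems via pinning control, Systems & Control Letters 59 (2010) 553–562.

[11] S. Cui, B. Seibold, R. Stern, D. B. Work, Stabilizing traffic flow via a single autonomous vehicle: Possibilities and limitations, in: Proceedings of the IEEE Intelligent Vehicles Symposium, 2017.

[12] A. Hayat, B. Piccoli, S. Xiang, Stability of multi-population traffic flows, Networks and Heterogeneous Media 18 (2023).

[13] I. Lestas, G. Vinnicombe, Heterogeneity and scalability in group agreement protocols: Beyond small gain and passivity approaches, Automatica 46 (2010) 1141–1151.

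[14] V. Thomée, Stability of difference schemes in the maximum-norm, Journal of Differential Equations 1 (1965) 273–292.

[15] J.-F. Bony, L. Michel, Real diffusion with complex spectral gap, arXiv:2310.04203 (2023).

[16] S. Kutten, D. Peleg, Fast distributed construction of small k-dominating sets and applications, Journal of Algorithms 28 (1998) 40–66.

[17] P. Mathieu, Carne–Varopoulos bounds for centered random walks, Annals of Probability 34 (2006) 987–1011.
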